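\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cconc}{C_{\mathsf{conc}}}
\newcommand{\cpush}{C_{\mathsf{push}}}
\newcommand{\cpc}{C_{\mathsf{pc}}}
\newcommand{\alg}{\textsf{PLRC}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

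\title{Agnostic Reinforcement Learning with Hybrid Resets:\\
General MDPs and the Optimal Dependence on Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study agnostic policy learning with hybrid resets: the learner may restart
from an exploratory distribution $\mu$ or from any state it has seen, and must compete with a
policy class $\Pi$ about which nothing is assumed. Krishnamurthy, Li, and Sekhari \cite{KLS25}
solved this problem for Block MDPs at rate $\eps^{-18}$, assuming pushforward concentrability
of $\mu$. They asked whether either assumption can be relaxed. We show that both can:
\begin{enumerate}
\item Pushforward concentrability gives polynomial sample complexity in \emph{every} MDP.
It even suffices that the MDP is pushforward coverable and that $\mu$ covers the one policy
we compete with. The rate is $\eps^{-2}\exp(O(\sqrt{\log(1/\eps)}))$.
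\item In low-rank MDPs, which include Block MDPs, the same single-policy coverage gives the
rate $\wt O(\eps^{-2})$. No feature class is needed.
\item The rate in the first result is optimal, up to the constant in the exponent, among proper
learners whose sample complexity is polynomial in the other parameters. With ordinary
concentrability and no assumption on the dynamics, proper learning needs exponentially many samples.
\end{enumerate}
Our algorithm uses rollouts of the policies it has already tried to certify the values of all others.
\end{abstract}

\section{Introduction}

In agnostic policy learning, a learner is given a class $\Pi$ and must find a policy that is
nearly as good as the best member of $\Pi$. It has no model class and no value function class,
and $\Pi$ need not contain an optimal policy. The aim is a sample complexity that is
logarithmic in $|\Pi|$, polynomial in the horizon, and independent of the number of states.

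Whether this is possible depends on how the learner can access the environment.
Krishnamurthy, Li, and Sekhari \cite{KLS25} proved exponential lower bounds for a local
simulator alone and for an exploratory reset distribution alone. Their main theorem shows that
the combination, called \emph{hybrid resets}, suffices in Block MDPs when the reset distribution
dominates every transition. Their algorithm, \textsf{PLHR}, clusters observations, and its
analysis depends on having few latent states. They left open whether the result extends to
low-rank or pushforward coverable MDPs, and whether ordinary concentrability is enough
\cite[Section~7]{KLS25}.

We answer these questions. Our contributions are summarized in Table~\ref{tab:results}.
\begin{enumerate}
\item We remove the Block MDP assumption. Our algorithm \alg{} (Policy Learning with Rollout
Certificates) is sample-efficient in every pushforward coverable MDP, and it competes with
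every policy in $\Pi$ that the resets cover (Theorem~\ref{thm:general}).
\item In low-rank MDPs, \alg{} attains the rate $\wt O(\eps^{-2})$ (Theorem~\ref{thm:lowrank}).
For Block MDPs, this weakens the coverage assumption of \cite{KLS25} and lowers every
exponent in their bound.
\item We show that the subpolynomial overhead in the general rate is necessary, and that
concentrability cannot replace all assumptions on the dynamics (Theorem~\ref{thm:lower}).
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
& Dynamics & Coverage of $\mu$ & Samples\\
\midrule
\cite[Thm.~4]{KLS25} & Block MDP, $S$ latent states & pushforward &
$C^4S^{24}A^{30}H^{39}\eps^{-18}$\\
Theorem~\ref{thm:general} & pushforward coverable & single policy &
$C^2\cpc^4A^8H^7\eps^{-2}e^{O(\sqrt{\log A\,\log(AHC/\eps)})}$\\
Theorem~\ref{thm:lowrank} & rank $d$ (Block MDP: $d\le S$) & single policy &
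$C^2d^3A^4H^6\eps^{-2}$\\
\midrule
Theorem~\ref{thm:lower}(a) & arbitrary & pushforward, $C=2$ &
$\ge\eps^{-2}e^{\Omega(\sqrt{\log A\,\log(1/\eps)})}$\\
Theorem~\ref{thm:lower}(b) & arbitrary & all of $\Pi$, $C=2$ & $\ge A^H\eps^{-2}$\\
\bottomrule
\end{tabular}
\caption{Agnostic policy learning with hybrid resets. Here $C$ is the coverage coefficient in
the third column. Constants and logarithms, including $\log|\Pi|$, are omitted. The fourth row
takes $H\approx\sqrt{\log_A(1/\eps)}$.}
\label{tab:results}
\end{table}

\paragraph{Paper Outline.} Section~\ref{sec:prelim} fixes the setting and
Section~\ref{sec:overview} states the results. Section~\ref{sec:lb-ideas} explains the lower
bounds. Section~\ref{sec:warmup} describes an idealized algorithm, and Section~\ref{sec:alg}
gives the full one. Section~\ref{sec:discussion} lists open problems. Related work and complete
proofs are in the appendices.

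\section{Preliminaries}\label{sec:prelim}

\subsection{Markov Decision Process}

An MDP has disjoint standard Borel state spaces $\cX_1,\dots,\cX_H$, an action set $\cA$ of
size $A\ge2$, a transition kernel $P$ from each layer to the next, and an initial distribution
$d_1$. Rewards are random and nonnegative, and they sum to at most $1$ along any trajectory
from any state. It is convenient to append layers $H+1,H+2,\dots$, each with one state and zero
reward, where all policies act uniformly.

The class $\Pi$ is a finite set of Markov policies, possibly randomized. We write $V^\pi(x)$
and $Q^\pi(x,a)$ for the value functions of $\pi$, $V^\pi=\E_{x\sim d_1}V^\pi(x)$ for its value,
and $d_h^\pi$ for the law of its state in layer $h$.

\paragraph{Low-Rank and Block MDPs.} The \emph{rank} $d\in[1,\infty]$ is the maximum over $h$
of the dimension of the linear span of $\{P(\cdot\mid x,a):x\in\cX_h,\,a\in\cA\}$. In a
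\emph{Block MDP}, transitions and rewards are governed by $S$ latent states, which emit the
observed states from distributions with disjoint supports. Every transition is a mixture of
these emissions, so $d\le S$.

\subsection{Interaction Model and Sample Complexity}

The learner has \emph{hybrid reset} access \cite{KLS25}. It can start a trajectory from a fresh
draw of a reset distribution $\mu_h$ on $\cX_h$, for any $h\in[H]$. It can also start from any
state it has observed before (a \emph{local simulator}). One such trajectory is one
\emph{sample}. Since the learner can always start from $d_1$, we take $\mu_1=d_1$. A policy
$\wh\pi$ is \emph{$\eps$-optimal} if $V^{\wh\pi}\ge\max_{\pi\in\Pi}V^\pi-\eps$, and a learner is
\emph{proper} if it returns a member of $\Pi$.

\subsection{Coverage Conditions and the Guarantee for \textsf{PLHR}}

Let $\|p/q\|_\infty$ be the least $C$ such that $p\le Cq$ as measures.

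\begin{definition}[Coverage]
Single-policy concentrability, concentrability, pushforward concentrability, and pushforward
coverability are, respectively,
\begin{align*}
C^\pi&=\max_h\|d_h^\pi/\mu_h\|_\infty, &
\cconc&=\max_{\pi\in\Pi}C^\pi,\\
\cpush&=\max_h\sup_{x\in\cX_h,\,a}\|P(\cdot\mid x,a)/\mu_{h+1}\|_\infty, &
\cpc&=\max_h\inf_{\rho\in\Delta(\cX_{h+1})}\sup_{x\in\cX_h,\,a}\|P(\cdot\mid x,a)/\rho\|_\infty.
\end{align*}
\end{definition}

We have $1\le C^\pi\le\cconc\le\cpush$ for $\pi\in\Pi$, and $\cpc\le\cpush$. Like the rank,
$\cpc$ is a property of the dynamics alone. The learner has no access to the distributions
$\rho$ in its definition. To our knowledge, the best previous guarantee for hybrid resets is
the following.

\begin{theorem}[{\cite[Theorem~4]{KLS25}}]\label{thm:kls}
In a Block MDP in which each $\mu_h$ is a mixture of emission distributions,
\textup{\textsf{PLHR}} finds an $\eps$-optimal policy with probability $1-\delta$ from
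$\cpush^4S^{24}A^{30}H^{39}\eps^{-18}\cdot\mathrm{polylog}(\cpush,S,A,H,|\Pi|,\eps^{-1},\delta^{-1})$
samples.
\end{theorem}

\section{Technical Overview of Results}\label{sec:overview}

Fix $C\ge1$ and $\eps,\delta\in(0,1/2]$. Our algorithm returns a policy $\wh\pi\in\Pi$ and
estimates $\wh V:\Pi\to\R$ such that
\begin{equation}\label{eq:goal}
V^{\wh\pi}\ge V^\pi-\eps\quad\text{and}\quad|\wh V(\pi)-V^\pi|\le\eps
\qquad\text{for every $\pi\in\Pi$ with $C^\pi\le C$.}
\end{equation}
In particular, $\wh\pi$ is $\eps$-optimal whenever some best policy in $\Pi$ has $C^\pi\le C$.
The notation $\wt O$ hides factors polylogarithmic in $A$, $H$, $C$, $1/\eps$, and whichever of
$\cpc$ and $d$ appears in the bound.

\subsection{Question 1: Do we need a Block MDP?}

Pushforward coverable MDPs are known to be approximately low-rank \cite{AFJKM24}. It is not
clear how to use this fact, because the learner has no class in which to search for the features.

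\subsection*{$\blacktriangleright$ Result 1: Sample-Efficient Learning in General MDPs}

\begin{theorem}\label{thm:general}
In any MDP with $\cpc<\infty$, and for any $\mu$ and $\Pi$, with probability at least
$1-\delta$ \textup{\alg} achieves \eqref{eq:goal} using
\[
\wt O\left(\frac{C^2\cpc^4A^8H^7\log(|\Pi|/\delta)}{\eps^2}\cdot
\exp\Big(8\sqrt{\log(5A)\log(15AHC/\eps)}\Big)\right)\quad\text{samples.}
\]
\end{theorem}

For every $\kappa>0$, the exponential factor is at most $(5A)^{16/\kappa}(15AHC/\eps)^\kappa$.
So the bound is polynomial in all parameters, with an exponent of $1/\eps$ arbitrarily close
to $2$. Taking $C=\cpush$ gives an $\eps$-optimal policy from
$\poly(\cpush,A,H,1/\eps)\log(|\Pi|/\delta)$ samples \emph{in every MDP}.

The method of \cite{KLS25} also produces a \emph{policy emulator}, a small MDP that reproduces
the values of all policies in $\Pi$. With $C=\cconc$, guarantee \eqref{eq:goal} provides this
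too. If an $\eps$-accurate emulator of a given size exists, search for an MDP of that size whose
values are within $2\eps$ of $\wh V$. The search uses no samples, and its result is
$3\eps$-accurate.

\subsection*{$\blacktriangleright$ Result 2: The Parametric Rate in Low-Rank MDPs}

\begin{theorem}\label{thm:lowrank}
In any MDP of rank $d<\infty$, and for any $\mu$ and $\Pi$, with probability at least
$1-\delta$ \textup{\alg} achieves \eqref{eq:goal} using
\[
\wt O\left(\frac{C^2d^2A^4H^5\big(dH+\log(|\Pi|/\delta)\big)}{\eps^2}\right)\quad\text{samples.}
\]
\end{theorem}

No assumption is made on the norms of the features or on the form of the rewards. Taking
$d\le S$ and $C=\cpush$ improves Theorem~\ref{thm:kls} in every parameter. Both kinds of reset
matter here: the lower bounds for each kind alone \cite[Theorems~2 and~3]{KLS25} use MDPs of
rank at most three.

\subsection{Question 2: Can the rate or the assumptions be improved?}

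It is natural to hope that the exponential factor in Theorem~\ref{thm:general} is an artifact
of the proof, or that the dependence on $\cpc$ can be dropped when $\mu$ covers all of $\Pi$.

\subsection*{$\blacktriangleright$ Result 3: Lower Bounds for Hybrid Resets}

\begin{theorem}\label{thm:lower}
Let $A,H\ge2$, and let $\Pi$ consist of the $A^H$ open-loop policies. Consider either case:
\begin{enumerate}
\item[(a)] $\eps\le A^{-H^2}/4$, and instances must satisfy $\cpush\le2$;
\item[(b)] $\eps\le1/8$, and instances must satisfy $\cconc\le2$.
\end{enumerate}
There is a family of such instances, with a common finite state space and a known $\mu$, for
which the following holds. If a proper, possibly randomized, learner uses at most $N$ samples
from hybrid resets and is $\eps$-optimal with probability at least $3/4$ on every instance,
then $N\ge A^H/(256\eps^2)$.
\end{theorem}

Given $\eps\le A^{-4}/4$, apply (a) with $H=\lfloor\sqrt{\log_A(1/(4\eps))}\rfloor$. Then
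\[
N\ge\frac{1}{256\eps^2}\exp\Big(\tfrac12\sqrt{\log A\,\log(1/(4\eps))}\Big),
\]
while $H$ and $\log|\Pi|$ are $O(\log(1/\eps))$. So no proper learner has sample complexity
\[
\poly(\cpush,A,H,\log|\Pi|)\cdot\eps^{-2}\exp\big(o(\sqrt{\log(1/\eps)})\big).
\]
In this sense the rate in Theorem~\ref{thm:general} is optimal. Part (b) completes the answer
to the question about concentrability: it suffices when $d$ or $\cpc$ is bounded, and it does
not suffice in general.

\paragraph{Key Technical Insights for the Upper Bound.} With a local simulator, the value
function of any fixed policy can be queried, with noise, at any observed state. The policies
tried so far therefore supply a function class. A function in this class with small Bellman
error for $\pi$ is a \emph{certificate} of the value of $\pi$, and it can be checked without
running $\pi$. Certificates are checked directly against the MDP, so errors add across layers
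and do not compound. A policy with no accurate certificate contributes a new direction to the
class. The spectrum of the transition operator limits how often this happens.

\section{Main Ideas for Lower Bounds}\label{sec:lb-ideas}

Both parts of Theorem~\ref{thm:lower} hide a bandit with $A^H$ arms in the MDP. A latent state
stores one sign for each sequence of remaining actions. An action discards the signs of the
sequences it rules out and passes on noisy copies of the rest. The last surviving sign is the
reward. At the start, the sign of one secret sequence $\theta$ is biased. Resets draw uniform
signs, so they say nothing about $\theta$. As in \cite{SDMMS21,KLS25}, a random assignment of
observations to latent states keeps the signs hidden.

\paragraph{Construction for Part (b).} After the first step, signs are copied exactly. Under an
open-loop policy at most one sign is biased, so $\cconc\le2$.

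\paragraph{Construction for Part (a).} Each copy has correlation $\sigma\le A^{-H}$ with the
original. Then every transition has density at most $2$ relative to the uniform distribution,
and the advantage of $\theta$ is $\sigma^H/2$. The learner might try to amplify this signal by
branching adaptively at promising states. Lemma~\ref{lem:broadcast} shows that this gains at
most a constant factor in information per observed reward.

\section{Warmup: Low Rank and Exact Expectations}\label{sec:warmup}

This section is motivation and is not used in the proofs. Suppose that the rank is $d$ and that
the learner can compute expectations exactly. Let $\bar r$ be the mean reward. In each layer,
the functions $Q^\pi-\bar r$ lie in one unknown space of dimension at most $d$. After trying
$\pi_1,\dots,\pi_{t-1}$, the learner considers, for each candidate $\pi$, functions of the form
\begin{equation}\label{eq:warmup}
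f(x)=\sum_a\pi(a\mid x)\Big[\bar r(x,a)+\sum_{s<t}\alpha_{h,s}(Q^{\pi_s}-\bar r)(x,a)\Big],
\qquad x\in\cX_h.
\end{equation}
Call $f$ a certificate for $\pi$ if it satisfies the Bellman equation of $\pi$ almost everywhere
under each $\mu_h$. Score $\pi$ by the smallest value of $\E_{d_1}f$ over its certificates, or
by $+\infty$ if it has none. If $C^\pi<\infty$, every certificate has $\E_{d_1}f=V^\pi$, so the
score is at least $V^\pi$.

Let $\pi_t$ have the highest score. If its true value is at least its score, it is as good as
every covered policy, and we stop. Otherwise the value function of $\pi_t$ is not of the form
\eqref{eq:warmup}. Adding $\pi_t$ then increases the dimension of the span in some layer, which
can happen at most $dH$ times.

\section{\alg: Algorithm and Main Results}\label{sec:alg}

The algorithm takes a precision $\eta\in(0,1/2]$, an integer depth $L\ge1$, and a confidence
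parameter $\delta$. It does not need to know $d$ or $\cpc$. Set
\[
v=(5A)^L,\qquad\tau=A\eta,\qquad\gamma=\frac{\eta^{2/L}}{9A},\qquad
\Gamma=\min\Big\{\frac{\cpc}{\gamma},\ d\log\Big(1+\frac1\gamma\Big)\Big\}.
\]
The quantities $\gamma$ and $\Gamma$ appear only in the analysis. Theorems~\ref{thm:general}
and~\ref{thm:lowrank} follow from the next result.

\begin{theorem}\label{thm:master}
Suppose $\Gamma<\infty$, and let $T=\lfloor HL\Gamma\rfloor+1$. With probability at least
$1-\delta$, Algorithm~\ref{alg:main} stops within $T$ rounds, its output satisfies
\[
V^{\wh\pi}\ge V^\pi-15C^\pi H\tau\quad\text{and}\quad
|\wh V(\pi)-V^\pi|\le12C^\pi H\tau\qquad\text{for all }\pi\in\Pi,
\]
and the number of samples it uses is
\begin{equation}\label{eq:master}
O\left(HLT^2\,\frac{v^2}{\eta^2}\log^2\Big(\frac v\eta\Big)
\Big[L\big(T+(L-1)T^2\big)\log\frac{AT}\eta+\log\frac{H|\Pi|}\delta\Big]\right).
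\end{equation}
\end{theorem}

\subsection{Value Functions Built from Rollouts}

Fix a round $t$ and the earlier policies $\pi_1,\dots,\pi_{t-1}$.

\begin{definition}[Probe]
A probe from $x$ takes $L$ uniformly random actions from $y_0=x$, producing
$(y_0,a_0,r_0,\dots,y_{L-1},a_{L-1},r_{L-1},y_L)$. Then, for each $0\le j<L$ and $s<t$, it resets
to $y_j$, takes $a_j$, follows $\pi_s$ to the end, and records the total reward
$Z_{j,s}\in[0,1]$ of this fresh rollout.
\end{definition}

A probe costs at most $Lt$ samples. It does not depend on any candidate policy, so the same
probes serve all of $\Pi$.

To evaluate a candidate $\pi$, put $\pi_t=\pi$ in the following formulas. Let
$Z_j=(Z_{j,1},\dots,Z_{j,t-1},0)$, and let $D_j$ be the diagonal matrix with entries
$A\pi_s(a_j\mid y_j)$ for $s\le t$. Given a tuple $\Lambda=(\Lambda_0,\dots,\Lambda_{L-1})$ of
\emph{strictly lower triangular} $t\times t$ matrices, define vectors in $\R^t$ by
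\begin{equation}\label{eq:recursion}
W_L=0,\qquad W_j=D_j\big[\Lambda_jZ_j+(I-\Lambda_j)(r_j\mathbf 1+W_{j+1})\big].
\end{equation}
Let $F^{\pi,\Lambda}$ be the last coordinate of $W_0$, clipped to $[-v^2/\eta,\,v^2/\eta]$, and let
\[
f^{\pi,\Lambda}(x)=\E[F^{\pi,\Lambda}\mid y_0=x].
\]
Both vanish when $x$ lies beyond layer $H$. The last coordinate of $Z_j$ has no effect on
\eqref{eq:recursion}, which is why no rollout of $\pi$ is needed.

For $L=1$, and without clipping, these are the functions \eqref{eq:warmup}. In a general MDP our
analysis of that class needs about $\eta^{-2}$ policies to reach error $\eta$. At depth $L$,
each step of \eqref{eq:recursion} has to shrink the bias only by a factor $\eta^{1/L}$. This
takes about $\eta^{-2/L}$ policies and multiplies the noise by at most $5A$. Balancing the two
costs gives the rate in Theorem~\ref{thm:general}.

We search over a finite grid. Let $\xi_t=\eta/(L(3At)^L)$. Let $\cL_t$ be the set of tuples
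$\Lambda$ as above whose entries lie in $\xi_t\mathbb Z\cap[-3,3]$ and for which $\Lambda_0$
vanishes outside its last row. Then
\begin{equation}\label{eq:size}
\log|\cL_t|=O\big(L(t+(L-1)t^2)\log(At/\eta)\big).
\end{equation}

\subsection{Certificates and the Main Loop}

Let $\mu_1^+=d_1$, and let $\mu_{h+1}^+$ be the law of the next state after a uniform action
from $x\sim\mu_h$. The learner can sample from $\bar\mu_h=(\mu_h+\mu_h^+)/2$. Define the second
moment, predicted value, and Bellman error by
\begin{align*}
\Sigma_h(\pi,\Lambda)&=\E_{y_0\sim\bar\mu_h}\big[(F^{\pi,\Lambda})^2\big],\qquad\qquad
J(\pi,\Lambda)=\E_{x\sim d_1}f^{\pi,\Lambda}(x),\\
\cE_h(\pi,\Lambda,\Lambda')&=\E_{x\sim\mu_h}\Big|f^{\pi,\Lambda}(x)
-\E^\pi\big[r_h+f^{\pi,\Lambda'}(x_{h+1})\mid x_h=x\big]\Big|,
\end{align*}
with $\Sigma_{H+1}=0$. Their estimates $\wh\Sigma_h$, $\wh J$, and $\wh\cE_h$ are specified in
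Appendix~\ref{app:estimation}. The first two are sample means. The third is a multilevel Monte
Carlo estimate, which handles the nested expectation at cost $\wt O(v^2/\eta^2)$ per repetition.

\begin{definition}[Rollout Certificate]
A tuple $(\Lambda^1,\dots,\Lambda^H)\in\cL_t^H$ is a certificate for $\pi$ in round $t$ if,
with $\Lambda^{H+1}=0$,
\[
\wh\Sigma_h(\pi,\Lambda^h)\le2v^2\quad\text{and}\quad
\wh\cE_h(\pi,\Lambda^h,\Lambda^{h+1})\le10\tau\qquad\text{for all }h\in[H].
\]
\end{definition}

\begin{algorithm}[h]
\caption{\alg{} (Policy Learning with Rollout Certificates)}\label{alg:main}
\begin{algorithmic}[1]
\Require Hybrid reset access, class $\Pi$, parameters $\eta,L,\delta$.
\For{$t=1,2,\dots$}
\State Using fresh probes with rollouts of $\pi_1,\dots,\pi_{t-1}$, compute all estimates
$\wh\Sigma_h$, $\wh J$, $\wh\cE_h$.
\State For each $\pi\in\Pi$, set
$\wh V_t(\pi)\gets\min\{\wh J(\pi,\Lambda^1):(\Lambda^1,\dots,\Lambda^H)
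\text{ is a certificate for }\pi\}$, with $\min\varnothing=+\infty$.
\State Choose $\pi_t\in\arg\max_{\pi\in\Pi}\wh V_t(\pi)$.
\State Estimate $V^{\pi_t}$ by the mean return $\wt V_t$ of fresh episodes of $\pi_t$.
\If{$\wh V_t(\pi_t)\le\wt V_t+5\eta$} \Return $\wh\pi=\pi_t$ and $\wh V=\wh V_t$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Discussion}\label{sec:discussion}

With hybrid resets, the two coverage parameters have separate roles. Concentrability determines
which policies the learner can compete with. Pushforward coverability, or rank, determines how
many policies it has to try. Some questions remain open.
\begin{itemize}
\item \emph{Computation.} \alg{} enumerates $\Pi$ and $\cL_t$. Can it be implemented with a
standard optimization oracle for $\Pi$?
\item \emph{The Remaining Parameters.} We do not claim that the powers of $A$, $H$, $C$, $d$,
and $\cpc$ are optimal. The constants multiplying $\sqrt{\log A\log(1/\eps)}$ in our upper and
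lower bounds also differ, and our lower bounds are proved only for proper learners.
\end{itemize}

\appendix

\section{Additional Related Works}

\paragraph{Policy Learning with Resets.} The closest work is \cite{KLS25}; see also \cite{Li25}.
The idea of describing a state by rollouts of a few test policies is central to \textsf{PLHR},
and we take it from there. We combine the rollouts linearly, where \textsf{PLHR} uses them to
decode. The classical analyses for $\mu$-resets \cite{KL02,BKSN03} need $\Pi$ to be closed under
policy improvement. Li \cite{Li26} studies $\mu$-resets without a local simulator, and finds a
horizon dependence of $\exp(\Theta(\sqrt H))$ for realizable classes under pushforward
concentrability, a notion due to \cite{XJ21}. His algorithm also pays $A^L$ for importance
sampling over $L$ steps, there in order to reduce error amplification.

\paragraph{Other Forms of Access.} With online access, agnostic learning has a cost exponential
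in the rank \cite{SDMMS21}. Guarantees that depend only on the structure of $\Pi$ are studied in
\cite{JLRSS23,LLS26}. Polynomial bounds are known for low-rank MDPs given a realizable model
class (see \cite{HC26} for sharp rates), and for coverable MDPs given a local simulator and a
realizable value class \cite{MFR24}. We assume no such class.

\paragraph{Sources of the Techniques.} Scoring a policy by its lowest nearly Bellman-consistent
value is the pessimism principle of \cite{XCJMA21}. Local simulators are used to estimate
Bellman errors in \cite{MFR24}. Representing states by a growing set of tests is familiar from
automata learning and latent-state models \cite{Ang87,LSS01,KKMZ23}. Recursion
\eqref{eq:recursion} resembles an importance-weighted $\lambda$-return \cite{PSS00} with
matrix-valued weights. Lemma~\ref{lem:volume} is a form of the determinant argument used for
kernel bandits \cite{SKKS10} and reduced bases \cite{Binev11}. Lemma~\ref{lem:mlmc} is standard
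multilevel Monte Carlo \cite{Gil08,GH18}. Lemma~\ref{lem:broadcast} is an adaptive counterpart
of the information bound for broadcasting on trees in \cite{EKPS00}. We prove each of these
lemmas in the form we need.

\section{Proof of Lower Bounds}

\subsection{Lower Bound Preliminaries}

A \emph{broadcast process} with correlation $\sigma\in(0,1)$ lives on a finite rooted tree whose
leaves all have depth $j$. The root has a value $\beta\in[-1,1]$. Given the value $z$ of a
vertex, its children receive independent signs with mean $\sigma z$. A \emph{reader} is a
deterministic procedure that adaptively reads leaves and then stops. Let $\bP_\beta$ be the law
of its transcript and $R$ the number of leaves it reads.

\begin{lemma}[Adaptive Reading]\label{lem:broadcast}
Let $\lambda=\sigma^2/(1-\sigma)^2$. For every $j\ge1$, every reader, and all
$\beta,\beta'\in[-1,1]$,
\begin{equation}\label{eq:kl}
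\KL(\bP_\beta\,\|\,\bP_{\beta'})\le\tfrac12(\beta-\beta')^2\lambda^j\,\E_\beta R.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\bP=(\bP_1+\bP_{-1})/2$, and define a function $m$ of the transcript by
$\bP_{\pm1}=(1\pm m)\bar\bP$. We prove \eqref{eq:kl} by induction on $j$, together with the bound
\begin{equation}\label{eq:mag}
\bar\E\,m^2\le\lambda^j\,\bar\E R\qquad\text{for every reader at depth }j\ge0.
\end{equation}
At depth $0$ the root is itself the leaf, and \eqref{eq:mag} holds because $m^2=R\in\{0,1\}$.

\emph{From \eqref{eq:mag} at depth $j-1$ to \eqref{eq:kl} at depth $j$.} The probability of a
possible transcript is the probability that the leaves it lists have the listed values. This
factorizes over the children $c$ of the root. Write $q_c(1\pm m_c)$ for the probability of the
values listed in the subtree of $c$, given that $c$ has sign $\pm1$. The transcript then has
probability $\prod_cq_c(1+\sigma\beta m_c)$, so
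\[
\KL(\bP_\beta\,\|\,\bP_{\beta'})=\sum_c\E_\beta\log\frac{1+\sigma\beta m_c}{1+\sigma\beta'm_c}.
\]
Fix $c$ and condition on all leaves outside its subtree, which are independent of the subtree.
The procedure becomes a reader of the subtree, which reads $R_c$ leaves. Its transcript has law
$p=(1+\sigma\beta m_c)q_c$, and $q_c$ and $m_c$ are its versions of $\bar\bP$ and $m$. With
$p'=(1+\sigma\beta'm_c)q_c$, the conditional expectation of the term for $c$ is
$\KL(p\,\|\,p')$. Taylor's theorem gives $a\log(a/b)-a+b\le(a-b)^2/(2\min\{a,b\})$ for $a,b>0$.
Since $p,p'\ge(1-\sigma)q_c$,
\[
\KL(p\,\|\,p')\le\frac{\sigma^2(\beta-\beta')^2}{2(1-\sigma)}\E_{q_c}m_c^2
\le\frac{\sigma^2(\beta-\beta')^2}{2(1-\sigma)}\lambda^{j-1}\E_{q_c}R_c
\le\frac{(\beta-\beta')^2}{2}\lambda^j\,\E_pR_c.
\]
Averaging over the outside leaves and summing over $c$ gives \eqref{eq:kl}.

\emph{From \eqref{eq:kl} to \eqref{eq:mag} at the same depth.} The inequality
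$m^2\le(1+m)\log(1+m)+(1-m)\log(1-m)$ gives
\[
\bar\E\,m^2\le\KL(\bP_1\|\bar\bP)+\KL(\bP_{-1}\|\bar\bP)
\le\KL(\bP_1\|\bP_0)+\KL(\bP_{-1}\|\bP_0)\le\lambda^j\,\bar\E R.
\]
The two sides of the middle inequality differ by $2\KL(\bar\bP\|\bP_0)\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Lower Bound Construction.} In case (a), let
$\sigma_1=\dots=\sigma_H=\sigma:=(4\eps)^{1/H}\le A^{-H}$. In case (b), let $\sigma_1=4\eps$ and
$\sigma_2=\dots=\sigma_H=1$. Put $N_0=A^H/(256\eps^2)$ and $n=\lceil2(HN_0)^2\rceil$. An instance
is indexed by $\theta\in\cA^H$ and bijections $\iota_2,\dots,\iota_H$.
\begin{itemize}
\item \textbf{Latent MDP.} The single initial state has the label $b\in\{0,1\}^{\cA^H}$ with
$b_u=1$ exactly when $u=\theta$. For $2\le h\le H$, the latent states are the labels in
$\cS_h=\{\pm1\}^{\cA^{H-h+1}}$. From label $b$ in layer $h<H$, action $a$ leads to a label $b'$
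with independent coordinates and $\E b'_u=\sigma_hb_{au}$ for $u\in\cA^{H-h}$, where $au$
denotes concatenation. The only reward is $r\in\{0,1\}$ in layer $H$, with
$\E[2r-1]=\sigma_Hb_a$.
\item \textbf{Observations.} Layer $1$ has one fixed observation. For $h\ge2$, the set $\cX_h$
has size $n|\cS_h|$, and $\iota_h$ maps $\cS_h\times[n]$ onto $\cX_h$. Label $b$ emits
$\iota_h(b,i)$ for a uniform index $i\in[n]$.
\item \textbf{Resets.} Each $\mu_h$ is uniform on $\cX_h$.
\end{itemize}
The open-loop policy $u$ has value $1/2+2\eps$ if $u=\theta$, and $1/2$ otherwise. So $\theta$ is
the only $\eps$-optimal member of $\Pi$. The density of a transition relative to $\mu_{h+1}$ is
$\prod_u(1+\sigma_hb_{au}b'_u)$. In case (a) this is at most
$(1+A^{-H})^{A^{H-1}}\le e^{1/2}<2$, so $\cpush\le2$. In case (b), under an open-loop policy,
the label in each layer $h\ge2$ has independent coordinates of which at most one is biased. So
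$\cconc\le2$.

Suppose that a learner with $N<N_0$ samples succeeds with probability $3/4$ on every instance.

\paragraph{Removing the Observations.} Draw the bijections uniformly and independently. At most
$HN$ emissions occur. Draw their indices $i$ in advance; they are distinct except with
probability $(HN)^2/(2n)\le1/4$. Conditioned on distinct indices, each emission evaluates
$\iota_h$ at a new argument. It is therefore uniform over the observations not yet seen in its
layer, whatever the labels and the rest of the history are.

Such observations can be simulated by a \emph{blind} learner, which sees only rewards and can
reset to any state generated earlier. We obtain a randomized blind learner that uses at most $N$
samples and, for every $\theta$, returns $\theta$ with probability at least $1/2$. Let
$\mathsf P_\theta$ be the joint law of its randomness and transcript. Let $\mathsf P_\circ$ be
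the same law when the initial label is the zero vector, and $\E_\circ$ the expectation under it.

\paragraph{Reduction to Broadcast Processes.} Each action is taken at most $N$ times from each
generated state. Sample $N$ outcomes for each such pair in advance, recursively, and use them in
order. For $u\in\cA^H$, the outcomes reached from the initial state by prefixes of $u$ form a
tree $\cT_u$ of depth $H$ whose leaves are rewards. Give a vertex of $\cT_u$ in layer $h$ the
coordinate $u_{h:H}$ of its label, and give a leaf the sign $2r-1$.

Each coordinate of each of these labels belongs to exactly one tree. Hence the processes on the
trees $\cT_u$ are independent. They are also independent of everything generated from
$\mu_2,\dots,\mu_H$. Passing from $\mathsf P_\circ$ to $\mathsf P_\theta$ changes only the root
value of $\cT_\theta$, from $0$ to $1$. Let $R_u$ be the number of leaves of $\cT_u$ that are
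read. Each sample reads at most one leaf, so $\sum_uR_u\le N$.

Condition on the learner's randomness and on everything outside the process on $\cT_\theta$.
The learner becomes a reader of $\cT_\theta$. In case (a), Lemma~\ref{lem:broadcast} applies
with $j=H$. Since $(1-\sigma)^H\ge1-H2^{-H}\ge1/2$, we have $\lambda^H\le64\eps^2$. In case (b),
every leaf equals its ancestor at depth one, so the reader can be simulated by reading at most
$R_\theta$ vertices at depth one. The lemma applies with $j=1$ and
$\lambda=(4\eps)^2/(1-4\eps)^2\le64\eps^2$. Averaging over the conditioning gives, in both cases,
\[
\KL(\mathsf P_\circ\,\|\,\mathsf P_\theta)\le32\eps^2\,\E_\circ R_\theta.
\]

\paragraph{Final Bound.} By the inequalities of Pinsker and Jensen,
\[
\frac12\le A^{-H}\sum_\theta\mathsf P_\theta(\wh\pi=\theta)
\le A^{-H}\sum_\theta\Big(\mathsf P_\circ(\wh\pi=\theta)+4\eps\sqrt{\E_\circ R_\theta}\Big)
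\le A^{-H}+4\eps\sqrt{N/A^H}<\frac14+\frac14.
\]
This is a contradiction. \qed

\section{Proof of Main Upper Bound}

\subsection{Preliminaries}

Let $\nu$ be a distribution on $\cX_h\times\cA$, and let $\nu P$ be the law of the next state.
Define $K_\nu:L_2(\nu P)\to L_2(\nu)$ by $(K_\nu g)(x,a)=\E[g(x')\mid x,a]$.

\begin{lemma}[Spectrum of a Transition]\label{lem:spectrum}
If $\Gamma<\infty$, then for every $h$ and $\nu$ the operator $K_\nu$ is compact, and its
singular values $s_i$ satisfy $\sum_i\log(1+s_i^2/\gamma)\le\Gamma$.
\end{lemma}

\begin{proof}
Write $z=(x,a)$. Suppose that $P(\cdot\mid z)\le c\rho$ for a distribution $\rho$ and all $z$ in
the layer. Let $p(x'\mid z)\le c$ be jointly measurable densities with respect to $\rho$, and let
$\bar p=\int p(\cdot\mid z)\,\nu(dz)$. Then $K_\nu$ has kernel $p/\bar p$ with respect to
$\nu P$. Its squared Hilbert--Schmidt norm is
\[
\sum_is_i^2=\int_{\{\bar p>0\}}\frac{\int p(x'\mid z)^2\,\nu(dz)}{\bar p(x')}\,\rho(dx')\le c.
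\]
Taking the infimum over $\rho$ and using $\log(1+y)\le y$ gives the bound $\cpc/\gamma$.

If the rank is $d$, then for bounded $g$ the function $K_\nu g$ is determined linearly by the
integrals of $g$ against at most $d$ fixed measures. Bounded functions are dense, and
$\|K_\nu\|\le1$ by Jensen's inequality. So $K_\nu$ has at most $d$ nonzero singular values, each
at most $1$. This gives the bound $d\log(1+1/\gamma)$.
\end{proof}

\begin{lemma}[Few Exceptional Vectors]\label{lem:volume}
Let $K$ be a compact operator between Hilbert spaces whose singular values satisfy
$\sum_i\log(1+s_i^2/\gamma)\le\Gamma$. Let $w_1,\dots,w_n$ satisfy $\|w_s\|^2\le3$. For all but
at most $\Gamma$ indices $s$, there is a vector $g=w_s-\sum_{i<s}\alpha_iw_i$ with
$\|g\|^2+\|Kg\|^2/\gamma\le9$.
\end{lemma}

\begin{proof}
Define a Hilbert norm by $\|g\|_K^2=\|g\|^2+\|Kg\|^2/\gamma$. Scan the vectors in order. Call
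$w_s$ exceptional if its $\|\cdot\|_K$-distance to the span of the earlier exceptional vectors
exceeds $3$. Every other index has the required property.

Suppose there are $k\ge1$ exceptional vectors, and let $K_0$ be the restriction of $K$ to their
span. By Gram--Schmidt, their Gram determinant in the norm $\|\cdot\|_K$ exceeds $9^k$. It equals
$\det(I+K_0^*K_0/\gamma)$ times their Gram determinant in the original norm. The first factor is
at most $e^\Gamma$, since restriction does not increase singular values. The second is at most
$3^k$ by Hadamard's inequality. Thus $3^k<e^\Gamma$, and $k\le\Gamma$.
\end{proof}

\subsection{Most Policies Are Approximated by Their Predecessors}

The next lemma is the core of the proof. It holds for every sequence of policies, and therefore
also for an adaptively chosen one.

\begin{lemma}[Approximation]\label{lem:approx}
Fix policies $\pi_1,\dots,\pi_T$ and a distribution $\bar\mu$ on one layer. For all but at most
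$L\Gamma$ indices $t\in[T]$, there is $\Lambda\in\cL_t$ such that, for probes with rollouts of
$\pi_1,\dots,\pi_{t-1}$,
\[
\E_{x\sim\bar\mu}\big|f^{\pi_t,\Lambda}(x)-V^{\pi_t}(x)\big|\le3\eta
\qquad\text{and}\qquad
\E_{y_0\sim\bar\mu}\big[(F^{\pi_t,\Lambda})^2\big]\le v^2.
\]
\end{lemma}

\begin{proof}
For the analysis, take a probe from $y_0\sim\bar\mu$ with rollouts of all $T$ policies. Let
$\Omega$ be its probability space and $\|\cdot\|_2$ the norm of $L_2(\Omega)$. We run
\eqref{eq:recursion} in $\R^T$ with $Z_j=(Z_{j,1},\dots,Z_{j,T})$, choosing strictly lower
triangular matrices $\Lambda_{L-1},\dots,\Lambda_0$ in this order. Define
\[
\zeta_{j,s}(y)=V^{\pi_s}(y)-\E[W_{j,s}\mid y_j=y],\qquad
\eta_j=\eta^{(L-j)/L},\qquad v_j=(5A)^{L-j}.
\]

\emph{Inductive claim.} The matrices can be chosen with entries in $[-3,3]$ so that, for each
$0\le j\le L$, there is a set $G_j\subseteq[T]$ that omits at most $(L-j)\Gamma$ indices and
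satisfies
\begin{equation}\label{eq:invariant}
\|\zeta_{j,s}(y_j)\|_2\le\eta_j\quad\text{and}\quad1+\|W_{j,s}\|_2\le v_j
\qquad\text{for all }s\in G_j.
\end{equation}
For $j=L$ take $G_L=[T]$, since $W_L=0$ and values lie in $[0,1]$.

\emph{Inductive step.} Suppose the claim holds at $j+1$. Let $Y_j=Z_j-r_j\mathbf 1-W_{j+1}$,
which does not depend on $\Lambda_j$. Then \eqref{eq:recursion} reads
\begin{equation}\label{eq:rewrite}
W_j=D_j\big[Z_j-(I-\Lambda_j)Y_j\big].
\end{equation}
Let $K=K_\nu$, where $\nu$ is the law of $(y_j,a_j)$. We have
$\E[Z_{j,s}\mid y_j,a_j]=Q^{\pi_s}(y_j,a_j)$. Given $y_{j+1}$, the vector $W_{j+1}$ is
independent of $(y_j,a_j)$. The Bellman equation therefore gives
$\E[Y_{j,s}\mid y_j,a_j]=(K\zeta_{j+1,s})(y_j,a_j)$. Since $a_j$ is uniform, taking the
expectation of \eqref{eq:rewrite} given $y_j$ yields
\begin{equation}\label{eq:bias}
\zeta_{j,s}(y)=\sum_a\pi_s(a\mid y)\,(Kg_s)(y,a),\qquad
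g_s:=\big((I-\Lambda_j)\zeta_{j+1}\big)_s.
\end{equation}

We control the bias, the noise, and the coefficients together. In the Hilbert space
$L_2(\nu P)\oplus L_2(\Omega)\oplus\R^T$, consider
\[
w_s=\big(\zeta_{j+1,s}/\eta_{j+1},\ Y_{j,s}/v_{j+1},\ e_s\big),\qquad s\in G_{j+1},
\]
where $e_s$ is the $s$-th unit vector. By \eqref{eq:invariant} and $|Z_{j,s}-r_j|\le1$, each
component has norm at most $1$. Apply Lemma~\ref{lem:volume} to these vectors, in increasing
order of $s$, and to the operator that applies $K$ to the first component.
Lemma~\ref{lem:spectrum} verifies the hypothesis. We obtain a set $G_j\subseteq G_{j+1}$ with
$|G_{j+1}\setminus G_j|\le\Gamma$, and coefficients $(\alpha_i)_{i<s,\,i\in G_{j+1}}$ for each
$s\in G_j$. Put these coefficients in row $s$ of $\Lambda_j$, and set all other entries to zero.
For $s\in G_j$, the conclusion of Lemma~\ref{lem:volume} gives
\[
\|Kg_s\|_{L_2(\nu)}\le3\sqrt\gamma\,\eta_{j+1},\qquad
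\big\|((I-\Lambda_j)Y_j)_s\big\|_2\le3v_{j+1},\qquad\max_i|\alpha_i|\le3.
\]
By \eqref{eq:bias}, Jensen's inequality, and $\pi_s(a\mid y)\le A\cdot\frac1A$,
\[
\|\zeta_{j,s}(y_j)\|_2\le\sqrt A\,\|Kg_s\|_{L_2(\nu)}\le3\sqrt{A\gamma}\,\eta_{j+1}=\eta_j.
\]
By \eqref{eq:rewrite}, $1+\|W_{j,s}\|_2\le1+A(1+3v_{j+1})\le5Av_{j+1}=v_j$. This proves the claim.

\emph{Restriction to round $t$.} Fix $t\in G_0$. By strict lower triangularity, the first $t$
coordinates of \eqref{eq:recursion} involve only the leading $t\times t$ blocks of the matrices,
the policies $\pi_1,\dots,\pi_t$, and the rollouts of $\pi_1,\dots,\pi_{t-1}$. So they form
exactly the recursion of round $t$ with candidate $\pi_t$. From now on we use these blocks.
Setting the first $t-1$ rows of $\Lambda_0$ to zero does not change $W_{0,t}$.

\emph{Rounding.} Round all entries toward zero to multiples of $\xi_t$. This gives
$\Lambda'\in\cL_t$ and vectors $W'_j$. The absolute row sums of $I-\Lambda_j$ and $I-\Lambda_j'$
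are at most $3t-2$, and $\|Y_j\|_\infty\le1+\|W_{j+1}\|_\infty$. So \eqref{eq:rewrite} gives
$1+\|W_j\|_\infty\le(3At)^{L-j}$ by backward induction. Moreover,
\[
W_j-W_j'=D_j\big[(\Lambda_j-\Lambda_j')Y_j+(I-\Lambda_j')(W_{j+1}-W_{j+1}')\big].
\]
Hence $\|W_j-W_j'\|_\infty\le\xi_t(3At)^{L-j}+3At\|W_{j+1}-W_{j+1}'\|_\infty$, and so
$\|W_0-W_0'\|_\infty\le L\xi_t(3At)^L=\eta$. With \eqref{eq:invariant} at $j=0$, we get
\[
\|W'_{0,t}\|_2\le v\qquad\text{and}\qquad
\E\big|\E[W'_{0,t}\mid y_0]-V^{\pi_t}(y_0)\big|\le2\eta.
\]

\emph{Clipping.} Clipping at $B=v^2/\eta$ does not increase the second moment. It changes
$W'_{0,t}$ by at most $(W'_{0,t})^2/B$, whose expectation is at most $\eta$. So $\Lambda'$ has
both required properties.
\end{proof}

\subsection{Supporting Lemmas for Sampling}\label{app:estimation}

\begin{lemma}[Nested Expectations]\label{lem:mlmc}
Let $u\ge\tau>0$ and $\delta'\in(0,1/2]$. Suppose we can draw $x$, and can draw independent
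copies of a real random variable $U$ given $x$. There is an estimator of $\E|\E[U\mid x]|$ that
uses
\[
O\big((u/\tau)^2\log^2(2u/\tau)\log(1/\delta')\big)
\]
draws, on a schedule that depends only on $u,\tau,\delta'$. If $\E U^2\le u^2$, its error is at
most $\tau$ with probability at least $1-\delta'$.
\end{lemma}

\begin{proof}
Let $k=\lceil\log_2(4u^2/\tau^2)\rceil$, and let $\bar U_\ell$ be the mean of the first $2^\ell$
copies of $U$ at one $x$. Then $\big|\E|\bar U_k|-\E|\E[U\mid x]|\big|\le u2^{-k/2}\le\tau/2$.
Put $\Delta_0=|\bar U_0|$ and $\Delta_\ell=|\bar U_\ell|-|\bar U_{\ell-1}|$ for $\ell\ge1$, so that
$\E|\bar U_k|=\sum_{\ell=0}^k\E\Delta_\ell$. We have $\E\Delta_0^2\le u^2$ and
\[
\E\Delta_\ell^2\le\E(\bar U_\ell-\bar U_{\ell-1})^2
=2^{-\ell}\,\E\,\mathrm{Var}(U\mid x)\le2^{-\ell}u^2.
\]
Estimate each $\E\Delta_\ell$ by the mean of $4(k+1)2^{k-\ell}$ independent copies, each with a
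fresh $x$, and add these estimates. This takes $4(k+1)^22^k$ draws of $U$. The variance is at
most $u^22^{-k}/4\le\tau^2/16$. By Chebyshev's inequality, the total error is at most $\tau$ with
probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\log(1/\delta')\rceil$
independent repetitions has the stated guarantee.
\end{proof}

\paragraph{The Estimates in Round $t$.} Let
\[
\delta_t=\frac{\delta}{8t^2H|\Pi||\cL_t|^2},\qquad
n_t=\big\lceil8(v/\eta)^2\log(2/\delta_t)\big\rceil.
\]
For each $h$, draw $n_t$ independent probes from $\bar\mu_h$, and let $\wh\Sigma_h(\pi,\Lambda)$
be the mean of $(F^{\pi,\Lambda})^2$. Let $\wh J(\pi,\Lambda)$ be the mean of $F^{\pi,\Lambda}$
over the probes from $\bar\mu_1=d_1$. The estimate $\wt V_t$ uses $n_t$ episodes.

For the Bellman error, one \emph{draw} at a state $x\sim\mu_h$ consists of a probe from $x$, an
independent transition $(a,r,x')$ from $x$ with $a$ uniform, and a fresh probe from $x'$.
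Evaluate $F^{\pi,\Lambda}$ on the first probe and $F^{\pi,\Lambda'}$ on the second, and set
\[
U=F^{\pi,\Lambda}-A\pi(a\mid x)\big(r+F^{\pi,\Lambda'}\big).
\]
Then $\E|\E[U\mid x]|=\cE_h(\pi,\Lambda,\Lambda')$. Let $\wh\cE_h(\pi,\Lambda,\Lambda')$ be the
estimate of Lemma~\ref{lem:mlmc} with $u=6Av$ and $\delta'=\delta_t$. The same draws are used for
every $(\pi,\Lambda,\Lambda')$. Each draw costs $O(Lt)$ samples, and $u/\tau=6v/\eta$. So round
$t$ uses
\begin{equation}\label{eq:round}
O\big(HLt\,(v/\eta)^2\log^2(v/\eta)\log(1/\delta_t)\big)\quad\text{samples.}
\end{equation}

\begin{lemma}[Accuracy of the Estimates]\label{lem:event}
With probability at least $1-\delta$, the following hold in every round $t$, for all $h\in[H]$,
$\pi\in\Pi$, and $\Lambda,\Lambda'\in\cL_t$.
\begin{enumerate}
\item[(i)] If $\Sigma_h(\pi,\Lambda)\le v^2$, then $\wh\Sigma_h(\pi,\Lambda)\le2v^2$.
If $\Sigma_h(\pi,\Lambda)>3v^2$, then $\wh\Sigma_h(\pi,\Lambda)>2v^2$.
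\item[(ii)] If $\Sigma_1(\pi,\Lambda)\le3v^2$, then $|\wh J(\pi,\Lambda)-J(\pi,\Lambda)|\le\eta$.
\item[(iii)] If $\Sigma_h(\pi,\Lambda)\le3v^2$ and $\Sigma_{h+1}(\pi,\Lambda')\le3v^2$, then
$|\wh\cE_h(\pi,\Lambda,\Lambda')-\cE_h(\pi,\Lambda,\Lambda')|\le\tau$.
\item[(iv)] $|\wt V_t-V^{\pi_t}|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the history before round $t$, which fixes $\pi_1,\dots,\pi_{t-1}$. We show that each
single statement fails with probability at most $\delta_t$.

For (i), the summands lie in $[0,v^4/\eta^2]$. The multiplicative Chernoff bounds give failure
probabilities at most $\exp(-n_t\eta^2/(3v^2))$ and $\exp(-n_t\eta^2/(6v^2))$ in the two cases,
which are mutually exclusive.

For (ii), the summands have variance at most $3v^2$ and lie within $2v^2/\eta$ of their mean.
Bernstein's inequality gives failure probability at most $2\exp(-n_t\eta^2/(8v^2))$.

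For (iii), $x$ has law $\mu_h\le2\bar\mu_h$. If $h<H$, then $x'$ has law
$\mu_{h+1}^+\le2\bar\mu_{h+1}$, and if $h=H$ the second probe evaluates to zero. Hence
$\|U\|_2\le\sqrt6\,v+A(1+\sqrt6\,v)\le6Av$, and Lemma~\ref{lem:mlmc} applies.

Statement (iv) is Hoeffding's inequality, after conditioning also on $\pi_t$.

Round $t$ has at most $4H|\Pi||\cL_t|^2$ statements. The total failure probability is at most
$\sum_t\delta/(2t^2)\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:master}}

We work on the event of Lemma~\ref{lem:event}.

\paragraph{Certificates Are Accurate.} Let $(\Lambda^1,\dots,\Lambda^H)$ be a certificate for
$\pi$ in some round, and write $f_h=f^{\pi,\Lambda^h}$. By (i), $\Sigma_h(\pi,\Lambda^h)\le3v^2$
for all $h$. By (iii), $\cE_h(\pi,\Lambda^h,\Lambda^{h+1})\le11\tau$. Since $f_{H+1}=0$,
telescoping gives
\[
J(\pi,\Lambda^1)-V^\pi=\sum_{h=1}^H\E^\pi\big[f_h(x_h)-r_h-f_{h+1}(x_{h+1})\big].
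\]
Condition the $h$-th term on $x_h$ and use $d_h^\pi\le C^\pi\mu_h$. Each term is then at most
$11C^\pi\tau$ in absolute value. By (ii),
\begin{equation}\label{eq:sound}
|\wh J(\pi,\Lambda^1)-V^\pi|\le11C^\pi H\tau+\eta\le12C^\pi H\tau.
\end{equation}

\paragraph{Correctness of the Output.} Suppose the algorithm stops in round $t$. Then the largest
score $\wh V_t(\pi_t)$ is finite, so every $\pi\in\Pi$ has a certificate. By \eqref{eq:sound},
$|\wh V_t(\pi)-V^\pi|\le12C^\pi H\tau$. By (iv), the stopping rule, and $6\eta\le3\tau$,
\[
V^{\pi_t}\ge\wh V_t(\pi_t)-6\eta\ge\wh V_t(\pi)-6\eta\ge V^\pi-15C^\pi H\tau.
\]

\paragraph{Bounding the Number of Rounds.} Suppose the algorithm stops in none of the first $T$
rounds. Apply Lemma~\ref{lem:approx} to $\pi_1,\dots,\pi_T$ with each of
$\bar\mu_1,\dots,\bar\mu_H$. Since $T>HL\Gamma$, some index $t\le T$ is excluded by none of these
applications. So there are $\Lambda^1,\dots,\Lambda^H\in\cL_t$ such that, with
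$f_h=f^{\pi_t,\Lambda^h}$,
\[
\E_{x\sim\bar\mu_h}|f_h(x)-V^{\pi_t}(x)|\le3\eta\quad\text{and}\quad
\Sigma_h(\pi_t,\Lambda^h)\le v^2\qquad\text{for all }h\in[H].
\]
One step of $\pi_t$ from $\mu_h$ leads to a state whose law is at most $A\mu_{h+1}^+$.
Subtracting the Bellman equation of $\pi_t$, we get
\[
\cE_h(\pi_t,\Lambda^h,\Lambda^{h+1})
\le\E_{x\sim\mu_h}|f_h(x)-V^{\pi_t}(x)|+A\,\E_{x\sim\mu_{h+1}^+}|f_{h+1}(x)-V^{\pi_t}(x)|
\le6\eta+6A\eta\le9\tau,
\]
where the second term is zero for $h=H$. By (i) and (iii), $(\Lambda^1,\dots,\Lambda^H)$ is a
certificate for $\pi_t$ in round $t$. By (ii), (iv), and $\bar\mu_1=d_1$,
\[
\wh V_t(\pi_t)\le\wh J(\pi_t,\Lambda^1)\le V^{\pi_t}+4\eta\le\wt V_t+5\eta.
\]
So the algorithm stops in round $t$, a contradiction.

\paragraph{Sample Complexity.} Summing \eqref{eq:round} over $t\le T$ and using \eqref{eq:size}
gives \eqref{eq:master}. \qed

\subsection{Proofs of Theorems~\ref{thm:general} and~\ref{thm:lowrank}}

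Take $\eta=\eps/(15AHC)$, so that Theorem~\ref{thm:master} gives \eqref{eq:goal}. It remains to
choose $L$.

\paragraph{General MDPs.} Let $L=\lceil2\sqrt{\log(1/\eta)/\log(5A)}\rceil$, so that powers of
$L$ are absorbed by $\wt O$. We have $\Gamma\le9A\cpc\eta^{-2/L}$, and hence
$T=\wt O(HA\cpc\eta^{-2/L})$. The bound \eqref{eq:master} is at most
\[
\wt O\big(HT^4v^2\eta^{-2}\log(|\Pi|/\delta)\big)
=\wt O\big(H^5A^4\cpc^4\,\eta^{-2}\log(|\Pi|/\delta)\cdot(5A)^{2L}\eta^{-8/L}\big).
\]
By the choice of $L$,
\[
(5A)^{2L}\eta^{-8/L}\le25A^2\exp\Big(8\sqrt{\log(5A)\log(1/\eta)}\Big).
\]
Substituting the value of $\eta$ proves Theorem~\ref{thm:general}. \qed

\paragraph{Low-Rank MDPs.} Let $L=1$. Then $v=5A$ and $\Gamma\le d\log(1+9A/\eta^2)$, so
$T=\wt O(dH)$. The bound \eqref{eq:master} is at most
\[
\wt O\big(d^2H^3A^2\eta^{-2}(dH+\log(|\Pi|/\delta))\big).
\]
Substituting the value of $\eta$ proves Theorem~\ref{thm:lowrank}. \qed

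\end{document}
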